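# A Short Proof of the Spectral Properties of Hamming and Manhattan Distance Matrices in Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mittelmann and Peng based their semidefinite relaxations of quadratic assignment problems on two facts. The Hamming distance matrix $H$ of the $d$-cube has only the nonzero eigenvalues $d2^{d-1}$ (once) and $-2^{d-1}$ ($d$ times). The Manhattan distance matrix $M$ of a $k\times l$ grid satisfies $\frac{k+l-2}{2}E-M\succeq0$, where $E$ is the all-ones matrix. We derive the first fact by subtracting the two columns of $H$ at the ends of an edge. The argument needs no induction, Kronecker product, matrix factorization or orthogonality between coordinates. The second fact follows by taking a principal submatrix. For complete grids we also recover the optimality of the constant and the rank of the shifted matrix. These results are known, and our contribution is the proof of the spectrum.

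**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Programming (SDP), Distance Matrix, Hypercube, Eigenvalue.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$, the quadratic assignment problem asks for

$$\min_{X\in\Pi}\ \operatorname{Tr}(AXBX^T),\tag{1}$$

where $X$ ranges over the set $\Pi$ of permutation matrices. Two choices of $B$ are common in applications: the Hamming distance matrix $H$ of a hypercube, in channel coding, and the Manhattan distance matrix $M$ of a grid, in facility location. Let $e$ be the all-ones vector and $E=ee^T$. Mittelmann and Peng [10] determined the spectrum of $H$. They deduced that in both cases $\alpha E-XBX^T\succeq0$ for all $X\in\Pi$, with an explicit constant $\alpha$. This leads to small SDP relaxations of (1).

The earlier proofs fall into two groups. Those in the first group use the product or algebraic structure of the cube. The proof in [10] is an induction on the dimension, with a case analysis of the eigenvectors and an appeal to the Perron–Frobenius theorem. Alternatives using Krawtchouk polynomials and Kronecker products are reported there as well. The spectrum also follows from Indulal's formula for Cartesian products [8]; see [7, Lemma 2.2]. For grids, Alfakih [1] obtained the inequality, the best constant and the embedding dimension from the theory of spherical Euclidean distance matrices, using Kronecker products and Moore–Penrose inverses.

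The second group contains the simplest earlier argument known to us. Write the $n=2^d$ vertices with signs $\pm1$ as the rows of a matrix $S$. One verifies the factorization

$$dE-2H=SS^T,\tag{2}$$

then verifies the orthogonality relations $S^Te=0$ and $S^TS=nI$, and reads off the spectrum. Identity (2) appears in terms of quadratic forms in Doust and Wolf [4, Section 5]. Hayat and Khan [7, Proposition 3.2 and Lemma 5.1] carry out the whole argument for related distance matrices, and it applies equally to the cube.

Our proof starts from a different observation: *the difference of the two columns of $H$ at the ends of an edge depends only on the direction of that edge.* Summing over parallel edges gives a quadratic equation for $H$ on the orthogonal complement of $e$, and the trace gives the multiplicities. The argument treats one coordinate at a time and needs neither the factorization (2) nor the relation $S^TS=nI$. This is the sense in which it is simpler than the second group. We claim no gain in length over that group, since both proofs take a few lines. If only semidefiniteness is wanted, without the eigenvalues, (2) remains the quicker route.

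The ingredients have precedents. Comparing distances to the two ends of an edge is basic to the work of Djoković [3] and of Graham and Winkler [5], and our formula (5) has an analogue for bridges in [6, Lemma 2.3]. Koolen, Hayat and Iqbal [9] deduce a quadratic matrix identity from the spectrum, and it is evaluated on edges in [7, Proposition 2.3]. We argue in the opposite direction. The use of the trace is taken from [10]. The embedding of a grid in a cube is standard [2], and its one-dimensional case occurs in [1, 10]. We have not seen the spectrum derived in the way given below.

Section 2 contains the proofs for the two distance matrices. Section 3 applies them to the Hamming relaxations of [10], and Section 4 concludes. Statement numbers in [10] refer to its version of September 17, 2010.

## 2 Spectral properties of the Hamming and Manhattan distance matrices

For binary words $u,v$ of equal length, let $\delta(u,v)$ be the number of positions in which they differ. An *edge in direction $p$* is a pair $(u,v)$ with $u_p=0$ and $v_p=1$ that agrees in all other positions. We write $\mathbf 1_u$ for the unit vector indexed by $u$, and $e^\perp$ for the space of vectors whose entries sum to zero.

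**Definition 2.1.** *Let $d\ge1$ and $n=2^d$. The Hamming distance matrix of the $d$-cube is the $n\times n$ matrix $H=H^d=[\delta(u,v)]$, indexed by $\{0,1\}^d$ in any order.*

The main result is Theorem 2.2 of [10].

**Theorem 2.2.** *The eigenvalues of $H$, in decreasing order, are*

$$\lambda_1=\frac{dn}{2},\qquad \lambda_2=\dots=\lambda_{n-d}=0,\qquad \lambda_{n-d+1}=\dots=\lambda_n=-\frac n2,\tag{3}$$

*and $He=\lambda_1e$.*

*Proof.* The $n/2$ edges in direction $p$ pair off the vertices. Hence the vector

$$s_p=\sum_{(u,v)\text{ in direction }p}(\mathbf 1_u-\mathbf 1_v)\tag{4}$$

has entry $1$ at $w$ if $w_p=0$, and entry $-1$ if $w_p=1$. For each of these edges, $\delta(w,u)-\delta(w,v)$ equals $-1$ in the first case and $1$ in the second. That is,

$$H(\mathbf 1_u-\mathbf 1_v)=-s_p.\tag{5}$$

Summing (5) over the $n/2$ edges gives $Hs_p=-\frac n2s_p$. Together with (5), this shows that $H^2+\frac n2H$ annihilates $\mathbf 1_u-\mathbf 1_v$ for every edge. These vectors span $e^\perp$, because the cube is connected.

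Each position contributes $n/2$ to each row sum, so $He=\frac{dn}2e$. Since $H$ is symmetric, its other $n-1$ eigenvalues have eigenvectors in $e^\perp$, and therefore equal $0$ or $-n/2$. As $\operatorname{Tr}H=0$, exactly $d$ of them equal $-n/2$. $\square$

The form of this theorem needed for the relaxations is immediate.

**Corollary 2.3.** *The matrix $H$ is negative semidefinite on $e^\perp$, and $P=\frac dnE-\frac2nH$ is an orthogonal projection of rank $d$ with $Pe=0$. In particular, $\frac d2E-H\succeq0$.*

*Proof.* By Theorem 2.2, $Pe=0$. On $e^\perp$ the symmetric matrix $P$ acts as $-\frac2nH$, so it has $d$ eigenvalues equal to $1$ and all others equal to $0$. $\square$

We turn to the $k\times l$ grid. Its nodes are the pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le l$, and the distance between $(i,j)$ and $(i',j')$ is $|i-i'|+|j-j'|$. The next result includes Corollary 2.5 (the case $l=1$) and Theorem 2.6 of [10].

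**Theorem 2.4.** *Let $M$ be the Manhattan distance matrix of a $k\times l$ grid, or of any nonempty subset of its nodes. Then $\frac{k+l-2}{2}E-M\succeq0$.*

*Proof.* Put $N=k+l-2$. The case $N=0$ is trivial, so assume $N\ge1$. Label the node $(i,j)$ by the word

$$\underbrace{1\cdots1}_{i-1}\,\underbrace{0\cdots0}_{k-i}\,\underbrace{1\cdots1}_{j-1}\,\underbrace{0\cdots0}_{l-j}\tag{6}$$

of length $N$. The labels of $(i,j)$ and $(i',j')$ differ in exactly $|i-i'|+|j-j'|$ positions. Thus $\frac N2E-M$ is a principal submatrix of $\frac N2E-H^N$, which is positive semidefinite by Corollary 2.3. $\square$

Since $XEX^T=E$ for $X\in\Pi$, both inequalities persist when the distance matrix $B$ is replaced by $XBX^T$. This completes the proof of the main results of [10] on these matrices.

Formula (5) also gives the sharp form of the inequalities, which is due to Alfakih [1] in the language of radii and embedding dimensions.

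**Theorem 2.5.** *Let $B=H^d$ and $N=d$, or let $B$ be the Manhattan distance matrix of a complete $k\times l$ grid and $N=k+l-2\ge1$. For every $X\in\Pi$,*

$$\alpha E-XBX^T\succeq0\quad\Longleftrightarrow\quad\alpha\ge N/2.$$

*For $\alpha=N/2$ this matrix has rank $N$.*

*Proof.* We may take $X=I$. Sufficiency follows from Corollary 2.3, Theorem 2.4 and $E\succeq0$.

Identify grid nodes with their labels (6). In both cases the words $a=0\cdots0$ and $b=1\cdots1$ occur, and every word $w$ satisfies $\delta(w,a)+\delta(w,b)=N$. So $x=\mathbf 1_a+\mathbf 1_b$ satisfies $Bx=Ne$ and $e^Tx=2$. Hence $x^T(\alpha E-B)x=4\alpha-2N$, which proves necessity.

Now let $K=\frac N2E-B$, so that $Kx=0$. The nodes are connected by edges of the $N$-cube joining pairs of nodes, and all $N$ directions occur among these edges. The corresponding vectors $\mathbf 1_u-\mathbf 1_v$ span $e^\perp$, and together with $x$ they span the whole space. By (5), the range of $K$ is therefore spanned by $s_1,\dots,s_N$, restricted to the nodes. These vectors are linearly independent, because $s_p$ is the only one whose value changes across an edge in direction $p$. $\square$

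**Remark 2.6.** The proof of Theorem 2.2 works for words of length $d$ over $q\ge2$ symbols, with $n=q^d$. Fix a position and two distinct symbols, and sum in (4) over the $n/q$ pairs that have these symbols in that position and agree elsewhere. Then (5) still holds, with zero entries at the words carrying a third symbol there. The quadratic becomes $H^2+\frac nqH$, and the row sum is $d(q-1)n/q$. By the trace, the only other nonzero eigenvalue is $-n/q$, with multiplicity $d(q-1)$. This recovers [7, Lemma 2.2] without the product formula.

## 3 Consequences for the SDP relaxations

Let $B=H^d$, and let $P$ be the projection in Corollary 2.3. For $X\in\Pi$ and $Y=XPX^T$, the objective in (1) equals

$$f(Y)=\frac d2\operatorname{Tr}(AE)-\frac n2\operatorname{Tr}(AY).$$

The two Hamming relaxations in [10] minimize $f$ over symmetric matrices $Y$ satisfying

$$\operatorname{diag}(Y)=\frac dne,\qquad Ye=0,\qquad y_{ij}\le\frac{d-2}{n}\ \ (i\ne j),\qquad Y\preceq I.\tag{7}$$

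The simplified relaxation adds the constraint $Y\succeq0$. The lifted relaxation instead requires, for some doubly stochastic matrix $X$,

$$\begin{pmatrix}I&Z^T\\ Z&Y\end{pmatrix}\succeq0,\qquad Z=XP.\tag{8}$$

Theorem 3.3 of [10] states that the two bounds agree. Its proof uses the choice $X=E/n$ together with a lemma on symmetries of the cube. That lemma can be omitted.

**Theorem 3.1.** *For $B=H^d$, the two relaxations admit the same matrices $Y$. Their common optimal value is a lower bound for (1).*

*Proof.* Condition (8) implies $Y\succeq0$. Conversely, if $Y\succeq0$, take $X=E/n$. Then $Z=0$ because $Pe=0$, and (8) holds.

For $X\in\Pi$, Corollary 2.3 shows that $Y=XPX^T$ is an orthogonal projection with $Ye=0$. Its entries have the form $(d-2\delta(u,v))/n$, where $u=v$ exactly on the diagonal. So $Y$ satisfies (7) and $Y\succeq0$, which gives the lower bound. $\square$

## 4 Conclusions

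The spectrum of the Hamming distance matrix follows from the edge identity (5), the row sum and the trace. The semidefiniteness results of [10] for cubes and grids are then direct consequences, and the same identity gives the rank of the shifted matrices. The relaxations and their numerical bounds are unchanged. We have not revisited the comparison with other SDP bounds in [10, Theorem 3.1].
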